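\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Rank-Based Choice with Ordered Contract Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider matching with contracts when students agree on the order of finitely many contract terms. Within the maximal domain for stable and strategy-proof matching, we classify, up to equivalence, the choice functions that distinguish applicants only by their relative position in one ranking. If there are at least two more students than seats, each is equivalent to slot-specific priorities and is described by a unique plan for opening seats and cutting stipends one at a time. Those that respect the ranking are counted by a Gaussian binomial coefficient. If there are also at least twice as many students as seats, such a merit-respecting college is equivalent to a quasi-linear firm exactly when its plan always cuts the smallest stipend above the current minimum offer.

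\emph{JEL-classification:} C78, D47
\end{abstract}

\section{Introduction}
A college that takes part in a centralized match has to decide whom to admit and how much financial aid to give. A military branch has to decide which cadets to take and for how long they serve. In both cases, applicants agree on which terms are better. For such monotone preferences, \cite{Schlegel}, building on \cite{HKW}, identifies the maximal domain of choice functions that contains the unit demand choice functions and guarantees a stable and strategy-proof mechanism. It is given by observable substitutability and the observable law of aggregate demand. We call its members \emph{admissible}. The mechanism depends only on their \emph{equivalence} classes, where two choice functions are equivalent if the cumulative offer algorithm always gives the same outcome for both.

This result lets a designer test a proposed rule. It does not say which rules there are to choose from. A few have been constructed for particular markets, such as the branch-of-choice rule of \cite{SS}, the bid-for-your-career rule of \cite{Sonmez}, and merit-based admission with a fixed stock of stipends \citep{HRS}. The outcomes of all three depend on the applicants' identities only through their order on a merit list. We call admissible choice functions with this property \emph{rank-based}, and we ask what else a rank-based college can do.

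We give a complete answer, provided that there are at least two more students than seats (Theorem~\ref{main}). The college must follow a \emph{cutback plan}. This is a sequence of stipend schedules such as
$$\emptyset,\quad(6),\quad(3),\quad(3,3),\quad(3,2),\quad(2,2),\quad(2,2,2),$$
in which each step opens one seat or cuts the stipend of one seat, and the new stipend is never above any stipend used before. The college uses the first schedule under which nobody who is left without a seat would accept the next new stipend. Seats are filled in order of their stipends, each from the top or from the bottom of the ranking. Every plan arises from an admissible choice function, and different plans give inequivalent ones. The college is \emph{fair}, meaning that no student envies a lower ranked one, exactly when all seats are filled from the top.

The classification has three consequences. First, it gives a foundation for the slot-specific priorities of \cite{KS}. Our assumptions do not mention slots, yet each of these colleges is equivalent to one that fills slots in sequence, each slot comparing contracts by a band of terms and then by rank. Second, the designer's options can be counted. With $q$ seats and $k$ terms, the number of fair equivalence classes is the Gaussian binomial coefficient $\binom{q+k-1}{q}_2$ (Corollary~\ref{count}). Third, by Ramsey's theorem, every admissible college of bounded capacity, rank-based or not, behaves in this way on some large set of students once the population is large enough (Corollary~\ref{ramsey}).

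We then use the classification to determine when a fair rank-based college is equivalent to a firm that maximizes a valuation minus a wage bill. \cite{Jag} shows that the two cadet rules are. \citet[Corollary~3]{Schlegel} embeds all admissible colleges into the model of \cite{KC}, but without quasi-linearity. Theorem~\ref{ql} locates the boundary. If the plan always cuts the smallest stipend above the new one, then the college is equivalent to a quasi-linear firm with a gross substitutes valuation. Otherwise, with at least $2q$ students, no valuation and no rescaling of salaries will do. The plan displayed above is of the first kind. The plan $\emptyset,(6),(6,3),(3,2)$ is of the second, as are almost all fair plans when $q$ and $k$ are both large.

\subsection{Related Literature}
Our starting point is the virtual choice function of \cite{Schlegel}, which allows us to use substitutability at sets of offers that the algorithm never generates. The closest recent work is \cite{DE}, from whom we take the term ``rank-based''. Their definition allows several rankings and categorical attributes, and they do not assume monotone preferences. For a class of choice rules that includes the rank-based ones, they show that it suffices to check substitutability and size monotonicity on sets with one contract per student. Like them, we extract restrictions by adding a further student to a given pool. Their results, like those of \cite{HKW} and \cite{HK26}, concern the conditions that a choice rule must pass. For one ranking and ordered terms, we find all solutions of these conditions.

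\cite{KS} show that slot-specific priorities are sufficient for stable and strategy-proof matching, and we use their auxiliary market between students and slots. In general such priorities are not necessary, even without contract terms \citep{CY}. \cite{DDY} characterize sequential choice by slots in a model with variable capacity and no contract terms. \cite{GPS} characterize a cadet-branching mechanism for a given policy on how longer service affects priority, and \cite{Huang} proposes a merit-based choice rule for given scholarship quotas. We take neither quotas nor a trade-off between merit and terms as given.

\section{Model and Known Results}
\subsection{Model}
There are finitely many colleges, a set of {\bf students} $S=\{1,\ldots,n\}$ and a set of {\bf terms} $T=\{1,\ldots,k\}$. A {\bf contract} is any triple of a college, a student and a term. Students have strict preferences over their contracts and an outside option. Preferences are {\bf monotone}: at each college, a smaller term is better. One may think of $t$ as a tuition level, so that term $1$ is the largest stipend.

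We fix one college and write $(i,t)$ for its contract with student $i$ under term $t$. Its {\bf choice function} $Ch$ selects from each set $Y$ of its contracts a subset with at most one contract per student. All choice functions satisfy irrelevance of rejected contracts: removing a contract that is not chosen does not change the choice.

In the {\bf cumulative offer algorithm}, students without a held contract offer their best acceptable contract not yet offered, and each college holds its choice from all offers received so far. Two choice functions for our college are {\bf equivalent} if they lead to the same outcome for all monotone preferences and all choice functions of the other colleges.

For $p\in\{0,\ldots,k\}^S$ let $Y(p):=\{(i,t):t\leq p_i\}$. We say that $i$ {\bf accepts} $t$ if $t\leq p_i$. An {\bf offer} at $p$ raises $p_i$ by one for a student $i$ who has no contract in $Ch(Y(p))$. A vector $p$, and the set $Y(p)$, is {\bf observable} if $p$ can be reached from $0$ by offers.

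\medskip\noindent
{\bf Admissibility}: After each offer at an observable vector, all contracts that were rejected are still rejected (observable substitutability), and the number of chosen contracts has not fallen (observable law of aggregate demand).

\subsection{Demand}
We use the following results, restated in our notation.

\begin{proposition}[\citealp{Schlegel}, Lemmas 1 and 2, Theorem 1 and its proof]\label{known}
Let $Ch$ be admissible.
\begin{enumerate}
\item Throughout the cumulative offer algorithm, the set of offers received by the college is observable.
\item For each $p$, all maximal sequences of offers that start at $0$ and stay weakly below $p$ end at the same vector $p^\vee$.
\item Let $\varphi(p):=Ch(Y(p^\vee))$, and let $D(p)$ be the set of students with a contract in $\varphi(p)$. For $p\leq p'$:
\begin{itemize}
\item[\rm(D1)] if $p_i=p'_i$ and $i\notin D(p)$, then $i\notin D(p')$;
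\item[\rm(D2)] $|D(p)|\leq|D(p')|$.
\end{itemize}
\end{enumerate}
\end{proposition}

Thus $\varphi(p)$ is the outcome of the algorithm when exactly the contracts in $Y(p)$ are acceptable. We call $D$ the {\bf demand}. It gives the students selected by Schlegel's virtual choice function. The {\bf capacity} of $Ch$ is $q:=\max_p|D(p)|$.

\begin{lemma}\label{demand}
The demand of an admissible choice function satisfies:
\begin{itemize}
\item[\rm(D3)] if $i\notin D(p)$, then lowering $p_i$, possibly to $0$, does not change $D(p)$;
\item[\rm(D4)] if $i\in D(p)$, then raising $p_i$ does not change $D(p)$.
\end{itemize}
Two admissible choice functions are equivalent if and only if they have the same $\varphi$, and this holds if and only if they have the same demand.
\end{lemma}
\begin{proof}
By (D1), the change in (D3) can only add students and the change in (D4) can only remove students. By (D2), neither happens. Equivalent choice functions have the same $\varphi$ and hence the same $D$. Conversely, $Ch(Y(p))=\{(i,p_i):i\in D(p)\}$ for observable $p$, since all earlier offers of a student remain rejected. So $D$ determines the observable sets and the choices from them. By the first part of Proposition~\ref{known}, it determines the equivalence class.
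\end{proof}

\subsection{Rank-Based Choice}
Students are numbered by the college's ranking, with student $1$ ranked highest. Other colleges may use other rankings. The {\bf word} of $p$ is the sequence of its nonzero entries. For instance, $(2,0,1,3)$ and $(0,2,1,3)$ both have the word $213$. A letter of the word is {\bf admitted} if its student is in $D(p)$ and {\bf rejected} otherwise. We consider two properties of an admissible choice function.

\medskip\noindent
{\bf Rank-based}: If two vectors have the same word, then the letters in the same positions are admitted.

\medskip\noindent
{\bf Fair} \citep[cf.][]{Sonmez}: If $(j,t)\in\varphi(p)$ and a student $i<j$ accepts $t$, then $(i,s)\in\varphi(p)$ for some $s\leq t$.

\medskip
Both are properties of the equivalence class. The first holds, in particular, if $Ch$ itself is invariant under order-preserving relabelings of the applicants.

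\section{Results}
\subsection{Cutback Plans}
A {\bf seat} consists of a term and a direction, {\bf top} or {\bf bottom}. A {\bf schedule} is a finite multiset of seats. To {\bf fill} a schedule at $p$, go through its seats in order of increasing term. Among the students who accept the seat's term and have no seat yet, if there are any, a top seat takes the highest ranked and a bottom seat the lowest ranked. The order among seats with equal terms does not affect the resulting contracts.

\medskip\noindent
{\bf Cutback plan}: A plan is a sequence of schedules $\emptyset=\sigma_0,\sigma_1,\ldots,\sigma_N$ with terms $t_1\leq\cdots\leq t_N$. Step $m$, from $\sigma_{m-1}$ to $\sigma_m$, adds one seat with term $t_m$. It is either an {\bf opening}, which removes no seat, or a {\bf cut}, which removes one seat with a term less than $t_m$. The {\bf outcome} at $p$ is obtained by filling the first $\sigma_m$ such that $m=N$ or no student left unseated accepts $t_{m+1}$.

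\medskip
While steps with term $t$ remain, whether the plan stops does not depend on the directions of the seats with term $t$, and if it stops, everybody who accepts $t$ is seated. Hence permuting the directions among the added seats of a given term does not change any outcome. We regard plans that differ only in this way as the same plan.

Next we define the corresponding slot-specific priorities. A {\bf banded slot} is a nonempty set $B\subseteq T$ with a direction for each element. Each $t\in B$ starts a {\bf band} of consecutive terms, which ends just before the next element of $B$, or at $k$ if there is none. Terms less than $\min B$ are unacceptable to the slot. It prefers contracts in a later band to contracts in an earlier band. Within a band it prefers higher ranked students if the direction is top and lower ranked students otherwise, and for the same student it prefers the smaller term.

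\medskip\noindent
{\bf Banded choice function}: There is a list of banded slots $B_1,\ldots,B_q$. In this order, each slot picks its best acceptable contract, if any, among the available contracts of students not picked before.

\begin{example}\label{ex}
In the following cases all directions are top. The rule of \cite{Sonmez} has slots $\{1\}$, which go by merit, followed by slots $T$, which go to the longest service. The rule of \cite{SS} is the case $k=2$. Their plans open all seats at term $1$, and for each $t>1$ cut a fixed number of seats from $t-1$ to $t$. A fixed stock of stipends awarded by merit is a plan without cuts.\qed
\end{example}

\begin{theorem}\label{main}
Let $Ch$ be admissible with capacity $q\leq n-2$. The following statements are equivalent:
\begin{enumerate}
\item $Ch$ is rank-based,
\item there is a cutback plan whose outcome is $\varphi(p)$ for every $p$,
\item $Ch$ is equivalent to a banded choice function with $q$ slots.
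\end{enumerate}
In this case the plan is unique and has $q$ openings, and $Ch$ is fair if and only if the plan uses only top seats. Every plan with $q$ openings arises in this way.
\end{theorem}

The idea of the proof is to read the plan off the demand. Given the current schedule, we confront the college with its seat holders and one more student, placed in the middle of the ranking, who accepts the current term. At most one of them is rejected. If nobody is, the next step is an opening. If the holder of a better term is, the next step is a cut. Otherwise there are no more steps with the current term. A second additional student is used to show that these few tests determine the demand everywhere. The proof is in Appendix~\ref{A}.

\begin{remark}
The proof also shows that all seats of the schedule at which a plan stops are occupied. A plan has at most $q$ steps per term. So the multiset of terms that a college as in Theorem~\ref{main} awards takes at most $qk+1$ values, across all preferences and all choice functions of the other colleges. Its plan can be elicited with at most $(q+1)k$ demand queries.\qed
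\end{remark}

\begin{remark}
The bound $q\leq n-2$ cannot be replaced by $q\leq n-1$. Let $n=2$ and $k=3$, and let the college choose one contract according to
$$(1,3)\succ(1,2)\succ(2,3)\succ(1,1)\succ(2,2)\succ(2,1).$$
This choice function is admissible and rank-based. Student $1$ is admitted at the words $12$ and $23$, but not at $13$. A banded slot that admits her at the first two words has a single band with direction top, and so admits her at the third.\qed
\end{remark}

\subsection{Consequences for the Maximal Domain}
\begin{corollary}\label{count}
Let $q\leq n-2$. The number of equivalence classes of admissible rank-based choice functions with capacity $q$ is the coefficient of $x^q$ in $\prod_{t=1}^{k}(1-3^{t-1}x)^{-2}$. The number of fair ones is
$$\binom{q+k-1}{q}_{\!2}=\prod_{j=1}^{k-1}\frac{2^{q+j}-1}{2^j-1}.$$
\end{corollary}
\begin{proof}
By Theorem~\ref{main} we have to count plans with $q$ openings. By Lemma~\ref{sorted} in the appendix, these correspond to lists of $q$ banded slots that are sorted by their largest element and its direction, and are otherwise arbitrary. There are $3^{t-1}$ slots with largest element $t$ and a given direction at $t$, which yields the first formula. With top seats only, the generating function is $\prod_{t=1}^k(1-2^{t-1}x)^{-1}$, the standard generating function of these Gaussian binomial coefficients.
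\end{proof}

For example, with two terms there are $2^{q+1}-1$ fair classes. Banded choice functions also occur within every admissible choice function on a large population.

\begin{corollary}\label{ramsey}
For all $q$, $k$ and $m\geq q+2$ there is an $n_0$ such that the following holds for $n\geq n_0$. For each admissible choice function with capacity at most $q$, there are $m$ students such that its restriction to their contracts is equivalent to a banded choice function.
\end{corollary}
\begin{proof}
For $h\leq m$, color each set of $h$ students by recording, for every word of length $h$, which positions are admitted when these students spell that word. The number of colors does not depend on $n$. Applying the theorem of \cite{Ramsey} for $h=1,\ldots,m$ gives $m$ students among whom the color depends only on $h$. The restriction to them is admissible and rank-based, so Theorem~\ref{main} applies.
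\end{proof}

\subsection{Quasi-Linear Embeddings}
A choice function is {\bf quasi-linear} if there are a valuation $v:2^S\to\mathbb R$ and salaries $w_i(1)>\cdots>w_i(k)$ for each student $i$ such that the choice from each $Y$ is the unique maximizer of the profit
$$v(\{i:(i,t)\in Z\text{ for some }t\})-\sum_{(i,t)\in Z}w_i(t)$$
over the sets $Z\subseteq Y$ with at most one contract per student. We call a plan with only top seats {\bf last-in-first-out} if each cut with term $t$ removes a seat whose term is the largest one below $t$ in the current schedule.

\begin{theorem}\label{ql}
Let $Ch$ be admissible, rank-based and fair, with capacity $q\leq n-2$.
\begin{enumerate}
\item If its plan is last-in-first-out, then $Ch$ is equivalent to a quasi-linear choice function with a gross substitutes valuation and the same positive salaries for all students.
\item If its plan is not last-in-first-out and $n\geq2q$, then $Ch$ is not equivalent to any quasi-linear choice function.
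\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{B}. The first part covers all fair plans with $k\leq2$ or $q=1$, and all plans in Example~\ref{ex}. For the two cadet rules it recovers the embedding of \cite{Jag}, to whom the idea of representing such priorities by a valuation and rescaled salaries is due. The second part already applies with two seats, three terms and four students, to the plan whose schedules have the terms $\emptyset,(1),(1,2),(2,3)$. Thus quasi-linearity cannot be added to the embedding result of \cite{Schlegel}, even for fair rank-based colleges.

\begin{remark}
A last-in-first-out plan is determined by the string that lists its openings, its cuts and the points at which the terms end. This string has length at most $2qk$. It is determined by the number of cuts at each term and the positions of the $q$ openings. So there are at most $(q+1)^{k}\binom{2qk}{q}\leq(q+1)^k(2ek)^q$ such plans, out of at least $2^{q(k-1)}$ fair plans. Their share tends to zero as $\min(q,k)\to\infty$.\qed
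\end{remark}

\section{Conclusion}
Under monotone preferences, and with at least two more students than seats, designing an admissible rule from one ranking amounts to deciding in which order seats are opened and stipends are cut, and from which end of the ranking each seat is filled. Slot-specific priorities suffice to implement every such decision, while quasi-linear objectives do not.

It would be useful to have a similar description for two rankings, such as merit and need. Slots that each follow one ranking are then not enough, even with a single term. Consider a college with three seats that admits the two applicants of highest merit. It fills the third seat by merit if the second of the two is the neediest applicant, and by need otherwise. This rule is substitutable and fills its seats whenever it can, but no order of two merit slots and one need slot produces it.\footnote{Remove one applicant. Whoever was among the first two by merit stays there. A third student admitted by merit either moves into the first two or keeps her seat for the same reason. A third student admitted by need either moves into the first two or remains the neediest outside them. In the latter case, the second by merit is still not the neediest overall. For the second claim, placing the need slot last fails when the second by merit is the neediest, and placing it earlier fails when the same two students lead both rankings in the same order.} We leave the classification for several rankings open.

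\appendix
\section{Proof of Theorem~\ref{main}}\label{A}
We first relate slots and plans. A list of banded slots $B_1,\ldots,B_q$ {\bf generates} a plan as follows. Its steps are the pairs $(t,\ell)$ with $t\in B_\ell$, in lexicographic order. Step $(t,\ell)$ adds a seat with term $t$ and the direction of $t$ in $B_\ell$. It removes the seat added by the previous step of slot $\ell$, if there is one.

\begin{lemma}\label{slots}
A banded choice function with $q$ slots is admissible and has capacity $\min(q,n)$. For each $p$, $\varphi(p)$ is the outcome of the generated plan, and all seats of the schedule at which the plan stops are occupied.
\end{lemma}
\begin{proof}
Removing a contract that no slot picks changes no pick, so irrelevance of rejected contracts holds. Following \cite{KS}, consider deferred acceptance between students and slots. Student $i$ goes through all pairs $(t,\ell)$ with $t\leq p_i$ in lexicographic order, proposing $(i,t)$ to slot $\ell$. Each slot holds the best acceptable contract it has received. The result does not depend on the order in which students move \citep{HK14}.

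Call a moment \emph{quiet} if each unheld student has either not started or been rejected by all slots at her latest term. Let $r_i$ be the latest term of student $i$, or $0$ if she has not started. At a quiet moment the held contracts form $Ch(Y(r))$. Indeed, suppose that the slots before $\ell$ hold what they pick from $Y(r)$. Every student not held by them has proposed all her contracts in $Y(r)$ to $\ell$, and the student held by $\ell$, if any, is among these students. So $\ell$ also holds what it picks.

An offer at $r$ is therefore simulated by letting the student start her next term and continuing, with nobody else starting a new term, until the next quiet moment. A contract in $Y(r)$ that is not held at a quiet moment is never proposed again, and an occupied slot never becomes vacant. This proves admissibility and shows that the process ends at $\varphi(p)$. At $p=(k,\ldots,k)$ it ends with all slots occupied or all students held, which gives the capacity.

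A proposal at $(t,\ell)$ with $t\notin B_\ell$ is rejected immediately. Either it is unacceptable, or slot $\ell$ holds another student's contract that it prefers to $(i,t-1)$, and hence to $(i,t)$, which is in the same band. So we may let students propose only at the steps of the plan. Run the process in stages, where stage $m$ allows proposals at steps $1,\ldots,m$ and lasts until no such proposal is possible.

Suppose that each of the steps $1,\ldots,m$ has received a proposal. Since later bands are preferred, at the end of stage $m$ each slot with a step among them holds a proposal made at its latest such step. Thus the held students occupy all seats of $\sigma_m$. The students who have proposed at the step of one of these seats are exactly those who accept its term and are not held at an earlier step. Its holder is the first of them in the seat's direction. So the held contracts are those obtained by filling $\sigma_m$. If an unheld student accepts $t_{m+1}$, then step $m+1$ receives a proposal. Otherwise the process is over. This is the stopping rule of the plan.
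\end{proof}

Call a list of slots {\bf sorted} if $\max B_1\geq\cdots\geq\max B_q$ and, among slots with the same largest element, those in which it has direction top come first.

\begin{lemma}\label{sorted}
Each plan with $q$ openings is generated by exactly one sorted list of $q$ banded slots.
\end{lemma}
\begin{proof}
For $t=k,\ldots,1$ we determine which slots contain $t$, and with which directions. The steps with term $t$ must then be attributed to these slots in order. Suppose this has been done for all terms above $t$, and that $1,\ldots,h$ are the slots used so far.

A slot $\ell\leq h$ must contain $t$ if and only if its earliest step so far removes a seat with term $t$, and the direction must be that of the removed seat. This accounts for every removal of a seat with term $t$, because all other steps of these slots remove seats with larger terms. The remaining seats added at term $t$ are never removed. They must belong to slots with largest element $t$. In a sorted list these are the slots $h+1,h+2,\ldots$, with top seats first.

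Each decision is forced, and the resulting list generates the plan up to a permutation of directions within terms. It has one slot for each seat of the final schedule, hence $q$ slots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemmas~\ref{slots} and~\ref{sorted}, the outcome of a plan with $q'$ openings is that of an admissible banded choice function with $q'$ slots and capacity $\min(q',n)$, and conversely. This capacity equals $q\leq n-2$ only if $q'=q$. The outcome of a plan depends only on the word. Together with Lemma~\ref{demand}, this proves that statements 2 and 3 are equivalent and imply statement 1. It also proves the claims on the number of openings and that every plan arises.

Now let $Ch$ be rank-based. We can apply (D1)--(D4) to words of length at most $n$, where deleting a letter corresponds to setting an entry to $0$. In particular, a letter that is rejected in a subword is rejected in the whole word, and deleting a rejected letter does not affect the others. We write $t^j$ for $j$ copies of the letter $t$.

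\medskip\noindent{\bf Construction of the plan.}
A \emph{state} is a tuple $(\alpha,t,j,\beta)$, where $\alpha$ is a weakly increasing word and $\beta$ a weakly decreasing word, both with letters less than $t$. It represents a schedule with a top seat for each letter of $\alpha$, a bottom seat for each letter of $\beta$, and $j$ seats with term $t$ whose directions are fixed later. Put $V:=\alpha t^j\beta$. An insertion of a letter $u<t$ into $V$ is \emph{central} if it comes after all letters $\leq u$ of $\alpha$ and before all letters $\leq u$ of $\beta$. We maintain two properties:
\begin{itemize}
\item[(I1)] All letters of $V$ are admitted.
\item[(I2)] If a letter $u<t$ is inserted centrally into $V$, then it is rejected.
\end{itemize}
They hold in the initial state, in which $t=1$ and $V$ is empty. By (I1), $V$ has length at most $q$, so all words used below have length at most $q+2\leq n$.

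In a state with $t\leq k$, consider the \emph{test word} $W:=\alpha t^{j+1}\beta$. By (I1) and (D2), at most one of its letters is rejected.

\emph{Case 1: no letter is rejected.} Record an opening with term $t$ and move to $(\alpha,t,j+1,\beta)$. Property (I1) is the case assumption. Given a central insertion into $W$, deleting one $t$ leaves a central insertion into $V$. So (I2) is preserved by (D1).

\emph{Case 2: a letter $s$ of $\alpha$ or $\beta$ is rejected.} By symmetry, suppose that it belongs to $\alpha$, and let $\alpha'$ be $\alpha$ without it. Record a cut with term $t$ that removes a top seat with term $s$, and move to $(\alpha',t,j+1,\beta)$. Property (I1) follows from (D3).

For (I2), insert $u<t$ centrally into $\alpha't^{j+1}\beta$. Put the deleted $s$ back in its place, in front of the inserted letter if there is a choice. The resulting word $Z$ is $W$ with $u$ inserted after all letters $\leq u$ of $\alpha$ and before all letters $\leq u$ of $\beta$. The restored $s$ is rejected in $Z$, because it is rejected in the subword $W$. The inserted $u$ is rejected in $Z$, because deleting one $t$ leaves a central insertion into $V$. By (D3), $u$ remains rejected when $s$ is deleted again.

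\emph{Case 3: the $(a+1)$-th copy of $t$ is rejected.} Give $a$ of the $j$ seats with term $t$ the direction top and the others the direction bottom. Move to $(\alpha t^a,t+1,0,t^{j-a}\beta)$. The word $V$ is unchanged, and so are the central insertions of letters $u<t$. There is exactly one central insertion of $t$. It produces $W$, with the inserted letter in the rejected position. So (I1) and (I2) are preserved.

Cases 1 and 2 raise $j$, and $j\leq q$. Hence the construction reaches a state with $t=k+1$, where it ends. The recorded steps form a plan.

\medskip\noindent{\bf The plan has outcome $\varphi$.}
Fix $p$. Let the plan stop at $\sigma_m$, and let $A$ be the set of seated students. All seats are occupied, by Lemmas~\ref{slots} and~\ref{sorted}. Take the state in which step $m+1$ was recorded, or the final state if $m=N$. It represents $\sigma_m$, and $p_i<t$ for all $i\notin A$. Let $r_i$ be the term of the seat of $i$ for $i\in A$, and let $r_i:=p_i$ otherwise.

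The holder of a top seat outranks the holders of all seats filled after it, as well as all students outside $A$ who accept its term. The reverse is true for bottom seats. Therefore the entries of $r$ on $A$ spell $V$, and adding the entry of one student $i\notin A$ with $r_i>0$ is a central insertion. By (I2) and (D1), no student outside $A$ is in $D(r)$. By (D3) and (I1), $D(r)=A$. By (D4), $D(p)=A$.

So $Ch$ has the same demand as a banded choice function that generates the plan. By Lemma~\ref{demand} it has the same $\varphi$, and statement 2 holds.

\medskip\noindent{\bf Uniqueness.}
Let $P=(\sigma_0,\ldots,\sigma_N)$ be any plan with outcome $\varphi$. We show that the construction returns $P$. Suppose that it is in state $(\alpha,t,j,\beta)$, has recorded the first $m$ steps of $P$ with the correct directions for all terms below $t$, and that $P$ has no further step with a term below $t$. We evaluate $P$ at the test word $W$.

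The plan does not stop at any $m'<m$. Since $|\sigma_{m'}|\leq|\sigma_m|<|W|$, some student is unseated under $\sigma_{m'}$. Suppose that her letter $s$ is less than $t_{m'+1}$. Then $s<t$, so by symmetry we may assume that it is the $g$-th letter of $\alpha$. The schedule $\sigma_m$ has at least $g$ top seats with terms at most $s$. So does $\sigma_{m'}$, because no such seat is added after step $m'$. She accepts all these seats and only $g-1$ applicants outrank her, so she is seated, a contradiction.

When $\sigma_m$ is filled, the seats with terms below $t$ go to the letters of $\alpha$ and $\beta$, and one copy of $t$ remains unseated. There are three possibilities.
\begin{itemize}
\item Step $m+1$ is an opening with term $t$. Then $\sigma_{m+1}$ seats everybody, and we are in Case 1.
\item Step $m+1$ is a cut with term $t$, removing, say, a top seat with term $s$. Then $\sigma_{m+1}$ seats everybody except the last copy of $s$ in $\alpha$. As $s<t$, the plan stops there. We are in Case 2 and record the same cut.
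\item There is no further step with term $t$. Then the plan stops at $\sigma_m$. If it has $a$ top seats with term $t$, the $(a+1)$-th copy of $t$ is rejected. We are in Case 3 and record the correct directions.
\end{itemize}
By induction, the constructed plan is $P$.

\medskip\noindent{\bf Fairness.}
Filling a schedule of top seats gives a fair outcome. If the plan has a bottom seat with term $t$, then $a<j$ in Case 3 for this term. In that test word a rejected $t$ precedes an admitted $t$, so $Ch$ is not fair.
\end{proof}

\section{Proof of Theorem~\ref{ql}}\label{B}
We keep the notation of Appendix~\ref{A}. All seats are top seats, so $\beta$ is always empty.

\begin{proof}[Proof of the first part]
Number the seats of each schedule as \emph{positions} $1,2,\ldots$ in order of increasing term. In a last-in-first-out plan, each step \emph{concerns} one position and leaves the terms of the others unchanged. An opening creates the next position. A cut with term $t$ gives the term $t$ to the last position whose term is below $t$.

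\medskip\noindent{\bf Valuation and salaries.}
Fix $K>k+qk(n+1)$ and let $\lambda_\ell:=K^{q+1-\ell}$. Form a sequence of \emph{events} by listing, for $t=1,\ldots,k$, the steps with term $t$ followed by an event called the \emph{end of $t$}. Assign adjacent open intervals to the events, so that later events have lower intervals and the last interval has lower endpoint $0$. A step that concerns position $\ell$ gets length $(n+1)\lambda_\ell$, and the end of a term gets length $1$.

Let the salary $w(t)$ be the midpoint of the interval of the end of $t$. Let $b_\ell$ be the upper endpoint of the interval of the step that opens position $\ell$. For every student $i$, the number
$$f_\ell(i):=b_\ell-\lambda_\ell\, i$$
lies in that interval. Let $v(Z)$ be the maximal weight of a matching between $Z\subseteq S$ and the positions $1,\ldots,q$ under the weights $f_\ell(i)$. This is an assignment valuation, so it satisfies gross substitutes \citep{HM}.

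Put $f_{q+1}:=0$. The weights $f_1(i),\ldots,f_q(i)$ are positive and decreasing, and $\lambda_\ell$ is decreasing in $\ell$. By the rearrangement inequality, $v(Z)=\sum_{\ell}f_\ell(i_\ell)$ for $Z=\{i_1<\cdots<i_g\}$ with $g\leq q+1$. So if each student $i$ is paid $w(r_i)$, removing $i_\ell$ from $Z$ changes the profit by
\begin{equation}\label{drop}
\pi_\ell-f_g(i_g),\qquad\text{where}\quad\pi_\ell:=w(r_{i_\ell})-\sum_{d=\ell}^{g-1}\lambda_d\,(i_{d+1}-i_d).
\end{equation}

\medskip\noindent{\bf Optimality.}
Fix $p$, and take $m$, $t$, $A=D(p)$, $r$ and $V=V_1\cdots V_h$ as in the proof that the plan has outcome $\varphi$. Call the steps $1,\ldots,m$ and the ends of the terms below $t$ \emph{past} events. They form an initial segment of the sequence. Let $z\geq0$ be the point that separates their intervals from the others, with $z=0$ if $m=N$. We claim that
\begin{equation}\label{safe}
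w(V_\ell)-\lambda_\ell<z\qquad\text{for }\ell=1,\ldots,h.
\end{equation}
If $V_\ell=t$, then already $w(V_\ell)<z$. If $V_\ell<t$, then position $\ell$ has kept its term since the end of $V_\ell$. As the plan is last-in-first-out, all past steps since then concern positions after $\ell$. Hence $w(V_\ell)-z\leq k+qk(n+1)\lambda_{\ell+1}<\lambda_\ell$.

First apply \eqref{drop} to $Z=A$. The opening of position $h$ is past, so $f_h(i_h)>z$. For $\ell<h$ we have $\pi_\ell<z$ by \eqref{safe}. Also $\pi_h=w(V_h)<f_h(i_h)$, because position $h$ was opened before the end of $V_h$. So removing a student from $A$ strictly lowers the profit.

Next apply \eqref{drop} to $Z=A\cup\{i\}$, where $i\notin A$ and $u:=r_i>0$. Let $i$ be the $e$-th member of $Z$. Position $h+1$ has not been opened, so $f_{h+1}(i_{h+1})\leq z$. For $\ell<e$ we have $\pi_\ell<z$ by \eqref{safe}. If $e=h+1$, then $\pi_e=w(u)>z$, as $u<t$. If $e\leq h$, then $V_e>u$, because the insertion is central. The step that gave position $e$ the term $V_e$ is then a past event that comes after the end of $u$. Its interval has length $(n+1)\lambda_e$, so $\pi_e\geq w(u)-n\lambda_e$ exceeds the lower endpoint of this interval. Therefore $\pi_e>z$, and
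$$\pi_e>w(V_e)\geq w(V_{\ell-1})\geq\pi_\ell\qquad\text{for }\ell>e.$$
In both cases $\pi_e$ exceeds $f_{h+1}(i_{h+1})$ and all other $\pi_\ell$. So adding $i$ to $A$, or exchanging $i$ for a member of $A$, strictly lowers the profit.

Under gross substitutes, a set that is not optimal can be improved by adding, removing or exchanging one element \citep[Theorem~1]{GS}. Apply this to the assignment valuation on the students with $p_i>0$. Then $A$ is optimal at the salaries $w(r_i)$ and at all nearby salaries, so it is the unique optimum. It remains so when the salaries of its members fall to $w(p_i)$. Since a profit maximizer considers only the cheapest available contract of each student, $v$ and $w$ define a quasi-linear choice function. It selects $\{(i,p_i):i\in D(p)\}$ from $Y(p)$. Thus it agrees with $Ch$ on observable sets, and it is equivalent to $Ch$ by Proposition~\ref{known}.
\end{proof}

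\begin{proof}[Proof of the second part]
Suppose that $v$ and $(w_i)_{i\in S}$ define a quasi-linear choice function equivalent to $Ch$. Run the cumulative offer algorithm with it when exactly the contracts in $Y(p)$ are acceptable. The algorithm admits $D(p)$, and all other students offer all their acceptable contracts. Lowering the salaries of the admitted students preserves unique optimality. Hence, for each $p$, the set $D(p)$ is the unique maximizer of $v(Z)-\sum_{i\in Z}w_i(p_i)$ over $Z\subseteq\{i:p_i>0\}$.

Consider a cut that violates the last-in-first-out condition. In the state in which it is recorded, we can write $V=\gamma s\delta t^j$. Here $s$ is the term of the removed seat, the letters of $\gamma$ are at most $s$, and $\delta$ is a nonempty word with letters strictly between $s$ and $t$. Let $\rho:=|\delta|+1\geq2$ and $u:=t-1$. In each of the following words, exactly the underlined letter is rejected:
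\begin{align}
&\gamma\,s\,\delta\,\underline{u}\,t^j,\label{w1}\\
&\gamma\,\underline{s}\,u^{\rho-1}\,t\,t^j,\label{w2}\\
&\gamma\,u^g\,\underline{s}\,u^{\rho-g}\,t^j\qquad(1\leq g\leq\rho-1).\label{w3}
\end{align}
For \eqref{w1} this follows from (I1), (I2) and (D3). The word \eqref{w2} arises from the test word, in which the last $s$ is rejected, by raising the letters of $\delta$ to $u$. The word \eqref{w3} arises by inserting $s$ centrally after the first $g$ letters of the block $s\delta$ and raising the letters of that block to $u$. In both cases (D4) applies.

Since $|V|+\rho\leq2q\leq n$, we can choose, in order of rank, students for the letters of $\gamma$, then students $x_1<\cdots<x_\rho<y_1<\cdots<y_\rho$, and then students for the final block $t^j$. For a set $Z$ of the $x$'s and $y$'s, let $\bar v(Z)$ be the value of $Z$ together with the students for $\gamma$ and $t^j$. Define
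$$E_g:=\{x_{g+1},\ldots,x_\rho,y_1,\ldots,y_g\},\qquad F_g:=\{x_1,\ldots,x_g,y_{g+1},\ldots,y_\rho\}$$
for $0\leq g\leq\rho$, and $\Delta_g:=w_{x_g}(s)-w_{y_g}(u)$ for $1\leq g\leq\rho$.

Let $0\leq g<\rho$. Place the middle $\rho+1$ letters of \eqref{w1} on $E_g\cup\{y_{g+1}\}$. Then $x_{g+1}$ is admitted with the letter $s$, and $y_{g+1}$ is rejected with the letter $u$. Exchanging them lowers the profit, so
$$\bar v(E_g)-\bar v(E_{g+1})>\Delta_{g+1}.$$
Now place the middle $\rho+1$ letters of \eqref{w2}, if $g=0$, or of \eqref{w3}, if $g>0$, on $F_g\cup\{x_{g+1}\}$. Then $x_{g+1}$ is rejected with the letter $s$, and $y_{g+1}$ is admitted with the letter $u$. For $g=0$ this uses $\rho\geq2$. Hence
$$\bar v(F_g)-\bar v(F_{g+1})>-\Delta_{g+1}.$$
Sum both inequalities over $g$. Since $E_0=F_\rho$ and $E_\rho=F_0$, we obtain $0>0$, a contradiction.
\end{proof}

\end{document}
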